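# Distributed Convex Optimization Is Universal for Smooth Tasks: Bandwidth and the Order of the Noise-to-State Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a time-invariant network can compute a function of its agents' private data under persistent noise of size $\sigma$. We show that every smooth task on a cube can be read off locally from the minimizer of a sum of private, strongly convex $C^2$ functions. Proportional-integral optimization, with a gain tuned to the graph, then solves the task on any strongly connected, weight-balanced digraph. With $m\ge2$ real signals per link, its root-mean-square error for data in an open dense set is ultimately $O(\sigma^{cm/\rho})$. Here $c>0$ is an absolute constant and $\rho$ is the largest rank of a mixed Hessian of the task across a cut. On a suitable ring, no protocol that operates at a steady state, even a discontinuous one, rejects link errors with an exponent above $2m/\rho$. For bounded classes of strongly convex problems with Lipschitz Hessians, the exponent is determined within a factor of two for even $m$, with no exceptional data. The objectives we construct depend discontinuously on the data and are assumed to be evaluated exactly before noise is added. The multiplicative constants depend on the task and the network.

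## 1. Introduction

Networks of agents are used to estimate, allocate, classify and decide, but most of the theory of their robustness concerns one problem, the minimization of a sum of convex functions. For that problem, Mateos-Núñez and Cortés [15] proved that proportional-integral dynamics on a weight-balanced digraph forgets its initial state exponentially fast and leaves an error proportional to the size of the noise. Their theorem raises two questions. Is a linear noise gain the best that a fixed, time-invariant design can offer? And which other problems admit a comparable guarantee?

This paper answers both for smooth tasks and generic data. The best power of the noise in the error bound equals, up to an absolute constant, the number of signals per link divided by a rank computed from the task. The dynamics of [15] attains this power when it is run on suitable convex functions.

*Literature review.* The proportional-integral algorithm was introduced in [20] and extended to weight-balanced digraphs in [8]. Linear bounds on its response to disturbances appear in [15, 3], and [7] designs algorithms that recover from arbitrary faults. Designs with diminishing gains, such as [21], are time-varying and lie outside our model. All these works start from a sum of local objectives.

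Which functions a network can compute is studied in [6] for continuous dynamics and in [10] for anonymous automata. In discrete models, small communication is known to force commutative structure: see [17] for Boolean functions under all partitions of the input, and [14] for data streams. Mixed Hessians give two-party lower bounds for smooth or polynomial protocols [1, 9] and for economic mechanisms [4]. These are the closest precedents of our converse and of our structure theorem.

Several ideas in the construction come from elsewhere. For a single channel, a fractal code can attain the optimal distortion exponent without knowing the noise level [18]. Storing many digits in one sum goes back to Kolmogorov [12], and prescribing gradients on disconnected sets is the theme of [2]. We also use modular encoding of sums [13], successive refinement of quantized iterates [19], and random conditioning in the spirit of [16]. We know of no published work that determines the order of the noise gain for general network tasks, or that attains it by convex optimization.

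*Statement of contributions.* We attach to each smooth task a cut rank $\rho$. No symmetry among the agents is assumed. For every $d$, we construct strongly convex objectives on $\mathbb R^d$ for which the algorithm of [15] solves the task exactly, for all data and from every initial state. For data in an open dense set, its noise gain has every order below $d/(15\rho)$. Conversely, on a suitable directed ring, no steady-state protocol with the same $2d$ signals per link has order above $4d/\rho$.

For bounded classes of strongly convex problems on $\mathbb R^\nu$ with Lipschitz Hessians, the two bounds become $d/\nu$ and $2d/\nu$, and the first holds for all data. Thus the linear gain of [15] can be replaced by any power.

The main structural step shows that a task of cut rank $\rho$ is generically governed by at most $14\rho$ additive equations, whatever the number of agents and the size of their data. A second step stores an entire iterative computation in the minimizer of one convex problem.

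*Organization.* Section 2 collects the tools and Section 3 defines the model. Section 4 states the results, which are proved in Section 5. Section 6 lists open questions. The appendix shows that the objectives cannot be chosen smooth.

## 2. Preliminaries

### 2.1. Notational conventions

We write $\|\cdot\|$ for the Euclidean and induced norms, $|\cdot|_{\mathcal F}$ for the Frobenius norm, and $|v|_{\mathcal Z}$ for the distance from $v$ to a set $\mathcal Z$. Smooth means $C^\infty$. For sets $A,B$ of agents, $v_A$ and $H_{AB}$ are the corresponding blocks of a vector and a matrix. The constant $C$ may change from line to line.

### 2.2. Graph theory

An edge $(i,j)$ lets agent $i$ receive from agent $j$. A weighted digraph with Laplacian $\mathsf L$ is weight-balanced if $\mathbb 1^\top\mathsf L=0$. Let $\Pi=\mathrm I-\frac1N\mathbb 1\mathbb 1^\top$. If the digraph is weight-balanced and strongly connected, then $\Pi\mathsf L=\mathsf L\Pi=\mathsf L$, the range of $\mathsf L$ is $\mathbb 1^\perp$, and $v^\top\mathsf Lv\ge\ell\|\Pi v\|^2$. Here $\ell>0$ is the least nonzero eigenvalue of $(\mathsf L+\mathsf L^\top)/2$. We put $\mathbf L=\mathsf L\otimes\mathrm I_d$ and $\mathbf\Pi=\Pi\otimes\mathrm I_d$.

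### 2.3. Tools from geometry and analysis

We use two standard local facts. An involutive distribution of constant rank is the kernel of the differential of a submersion (Frobenius). If a smooth map $a$ has constant rank and $\ker da\subseteq\ker db$ for a smooth map $b$, then $b$ is a smooth function of $a$ (*factorization*). We also use the following estimate.

**Theorem 2.1** (Hörmander [11, Theorem 1.1]). *Let $\Psi$ be real and smooth on an open subset of $\mathbb R^r\times\mathbb R^r$ on which $\det\partial_a\partial_b\Psi\ne0$. Let $\chi$ be smooth and compactly supported in that set. Then, for $\tau\ge1$ and $F,G\in L^2(\mathbb R^r)$,*
$$\Big|\iint e^{\mathrm i\tau\Psi(a,b)}\chi(a,b)F(a)G(b)\,da\,db\Big|\le C\tau^{-r/2}\|F\|_{L^2}\|G\|_{L^2}.$$

## 3. Network model and problem statement

Each of $N\ge2$ agents holds private data $u_i\in\mathcal U_i$. A *task* is a bounded vector-valued map $\Phi=(\Phi_1,\dots,\Phi_N)$ on $\mathcal U=\prod_i\mathcal U_i$. Agent $i$ must output $\Phi_i(u)$. The task is *smooth* if the $\mathcal U_i$ are unit cubes, so that $\mathcal U=[0,1]^n$, and $\Phi$ is smooth near $\mathcal U$.

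For a smooth task, introduce auxiliary vectors $\lambda_i$ and set
$$q_i=(u_i,\lambda_i),\qquad \Psi(q)=\sum_i\lambda_i^\top\Phi_i(u),\qquad H=\nabla^2\Psi,\qquad r_S(q)=\operatorname{rank}H_{SS^c}(q).$$
The *cut rank* $\rho$ is the maximum of $r_S(q)$ over all sets $S$ of agents, all $\lambda$, and all $u\in(0,1)^n$. We assume $\rho\ge1$, since otherwise each $\Phi_i$ depends on $u_i$ alone.

A *protocol* on a digraph is a system
$$\dot\xi_i=F_i\big(u_i,\xi_i,(w_{ij}+\delta_{ij})_j\big),\qquad w_{ij}=W_{ij}(u_j,\xi_j),\qquad y_i=h_i(u_i,\xi_i).\tag{3.1}$$
Here $w_{ij}$ is the real vector sent on edge $(i,j)$, and $\delta_{ij}$ is a link error. The *bandwidth* is the largest dimension of a $w_{ij}$. The state spaces are arbitrary. The maps may be discontinuous and may depend on the agent and on the whole graph. In discrete time, read $F_i$ as the state increment. A *steady state* for $(u,\delta)$ is a state at which every $F_i$ vanishes.

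**Definition 3.1** (Order). A protocol solves $\Phi$ with *order* $\alpha>0$ on $\mathcal C\subseteq\mathcal U$ if each $u\in\mathcal C$ has a steady state with $\delta=0$, and there is $C$ such that
$$\|y-\Phi(u)\|\le C\|\delta\|^\alpha$$
at every steady state with $u\in\mathcal C$ and $\|\delta\|\le1/C$.

The definition asks nothing of transients, so an upper bound on the order applies widely. In particular, it covers exponentially stable designs of the kind considered in [15].

**Lemma 3.2** (Stability implies order). *Suppose the states are finite dimensional and $F_i,W_{ij}$ are globally Lipschitz in the states and signals. Suppose each $u\in\mathcal C$ has a nonempty set $\mathcal Z(u)$ of undisturbed steady states such that*
$$|\xi(t)|_{\mathcal Z(u)}\le Ce^{-Dt}|\xi(0)|_{\mathcal Z(u)},\qquad \|y-\Phi(u)\|\le C|\xi|_{\mathcal Z(u)}^\alpha$$
*along all undisturbed solutions, with $D>0$. If all constants are uniform on $\mathcal C$, the protocol has order $\alpha$ on $\mathcal C$.*

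*Proof.* Start an undisturbed solution at a steady state $\xi_0$ for $(u,\delta)$. Its initial velocity is $O(\|\delta\|)$. Fix $T$ with $Ce^{-DT}\le\frac12$. Gronwall's inequality gives $\|\xi(T)-\xi_0\|=O(\|\delta\|)$. Hence $|\xi_0|_{\mathcal Z(u)}\le\frac12|\xi_0|_{\mathcal Z(u)}+O(\|\delta\|)$, and the output bound finishes the proof. ∎

A protocol has *generic order* $\alpha$ if it has order $\alpha$ near every point of an open dense subset of $\mathcal U$. Let $\alpha^*(m)$ be the supremum of those $\alpha$ for which every strongly connected, weight-balanced digraph on the $N$ agents carries a protocol of bandwidth $m$ and generic order $\alpha$. Our problem is to find $\alpha^*(m)$, and to attain it with dynamics that has the same order under white noise.

## 4. Robust computation by distributed convex optimization

We use the algorithm of [15], followed by a static local read-out. With $v=(\boldsymbol x,\boldsymbol z)\in\mathbb R^{Nd}\times\mathbb R^{Nd}$ and $\tilde f(\boldsymbol x)=\sum_if_i(u_i,x^i)$, it is
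$$\mathrm dv=\begin{bmatrix}-\nabla\tilde f(\boldsymbol x)-\gamma\mathbf L\boldsymbol x-\mathbf L\boldsymbol z\\ \mathbf L\boldsymbol x\end{bmatrix}\mathrm dt+G(v,t)\Sigma(t)\,\mathrm{dB},\qquad y_i=h_i(u_i,x^i).\tag{4.1}$$
Its bandwidth is $2d$. The process $\mathrm B$ is a Brownian motion, $G$ is measurable, bounded and uniformly Lipschitz in $v$, and $\Sigma$ is measurable and locally essentially bounded. We write $\sigma_t=\operatorname{ess\,sup}_{s\le t}|\Sigma(s)|_{\mathcal F}$. Throughout, (4.1) runs on a strongly connected, weight-balanced digraph, with
$$\gamma\ge2+9\|\mathsf L\|^2/\ell^3.\tag{4.2}$$

A *convex design in dimension $d$* consists of Borel read-outs $h_i(u_i,\cdot)$ and objectives $f_i(u_i,\cdot)\in C^2(\mathbb R^d)$ with $\frac12\mathrm I\preceq\nabla^2f_i\preceq\frac32\mathrm I$. It does not depend on the graph or on the noise. Let $x^*(u)$ minimize $\sum_if_i(u_i,\cdot)$, and let
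$$\mathcal Z(u)=\{(\mathbb 1\otimes x^*(u),\boldsymbol z):\mathbf L\boldsymbol z=-\nabla\tilde f(\mathbb 1\otimes x^*(u))\}.$$
This is a nonempty set of equilibria.

The design *attains $\alpha$ on $\mathcal C$* if, for every digraph, gain and noise as above, (4.1) has order $\alpha$ on $\mathcal C$ and
$$\mathbb E\|y(t)-\Phi(u)\|^2\le C\Big(|v(0)|_{\mathcal Z(u)}^{2\alpha}\,e^{-\alpha Dt}+\sigma_t^{2\alpha}\Big)\tag{4.3}$$
for all $u\in\mathcal C$, all initial states and all $t\ge0$. The rate $D>0$ depends only on $\mathsf L$ and $\gamma$. The constant $C$ is independent of $u$, $v(0)$, $\Sigma$ and $t$.

**Theorem 4.1** (Universality). *Let $\Phi$ be a smooth task on $[0,1]^n$ with cut rank $\rho$. There is an open dense set $\mathcal R\subseteq(0,1)^n$, of full measure if $\Phi$ is real analytic, with the following property. For each $d\ge1$, a single convex design in dimension $d$ attains*

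*(i) every $0<\alpha<d/(15\rho)$ on every compact subset of $\mathcal R$;*

*(ii) every $0<\alpha<d/(15\rho n)$ on all of $[0,1]^n$.*

By (ii), the noiseless outputs converge exponentially to the exact answer for all data.

When the task is itself convex optimization, the constant is better and no data are exceptional. Fix $0<\mu\le R$. Let the data of agent $i$ be any convex $\varphi_i\in C^2(\mathbb R^\nu)$ such that $\|\nabla\varphi_i(0)\|\le R$ and $\nabla^2\varphi_i$ is bounded by $R$ and $R$-Lipschitz. Require also that $\nabla^2\varphi_1\succeq\mu\mathrm I$. In the *optimization task*, every agent must output $\arg\min\sum_i\varphi_i$.

**Theorem 4.2** (Gains of arbitrary order). *For each $d\ge1$, a single convex design in dimension $d$ attains every $0<\alpha<d/\nu$ on the entire data set of the optimization task.*

**Theorem 4.3** (Converse). *Suppose a protocol (3.1) on any digraph solves a smooth task with order $\alpha$ near $u^0\in(0,1)^n$. Let $m_S$ be the total dimension of the signals exchanged between $S$ and $S^c$. Then $\alpha\,r_S(u^0,\lambda)\le m_S$ for every $\lambda$.*

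**Corollary 4.4** (Bandwidth and order). *For every smooth task and every $m\ge2$,*
$$\frac{m}{45\rho}\le\alpha^*(m)\le\frac{2m}{\rho},$$
*and the lower bound is achieved by (4.1). For the optimization task, no protocol of bandwidth $2d$ on a directed ring has order above $2d/\nu$ on the entire data set.*

*Proof.* For the lower bound, take $d=\lfloor m/2\rfloor\ge m/3$ in Theorem 4.1. For the upper bound, choose $S$ and $\lambda$ such that $r_S=\rho$ on a nonempty open set of data. Place the agents of $S$ consecutively on a directed ring. Then $m_S\le2m$, and Theorem 4.3 applies.

The optimization task contains averaging, through $\varphi_i=\frac\mu2\|\cdot-u_i\|^2$ with small $u_i$. For averaging, $\Psi=\frac1N(\sum_i\lambda_i)^\top\sum_iu_i$, so $r_S=2\nu$ for every proper nonempty $S$. ∎

Consequently, a sequence of smooth tasks admits generic order one with bandwidth independent of $N$ exactly when its cut ranks are bounded. In that case convex optimization in a bounded dimension suffices.

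Pairwise statistics, as studied in [5], can fail this test. Take $\Phi_i=\sum_{a<b}\kappa(u_a-u_b)$ with $\kappa(t)=e^{-t^2/2}$. The function $-\kappa''$ is strictly positive definite, since its Fourier transform is positive almost everywhere. Giving two groups of $\lfloor N/2\rfloor$ agents the same list of distinct values therefore shows that $\rho\ge\lfloor N/2\rfloor$. A linear gain then requires bandwidth proportional to $N$.

**Remark 4.5** (Scope). As in [15], noise is added to the state equations. The private data, the evaluation of $\nabla f_i$ and the read-out are exact. Theorem 4.2 therefore does not filter errors in an oracle for the original $\nabla\varphi_i$. The objectives $f_i$ are discontinuous in $u_i$, and the constants $C$ can be very large. The results concern exponents, and we make no claim of practical efficiency. The converse covers only protocols with steady states, so it does not apply to time multiplexing.

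## 5. Construction and stability analysis

### 5.1. Moments of the error

The first step extends the second-moment estimate of [15] to all moments, using a reweighted form of the Lyapunov function found there.

**Proposition 5.1.** *For every convex design and every $\alpha>0$, the solutions of (4.1) satisfy*
$$\mathbb E|v(t)|_{\mathcal Z(u)}^{2\alpha}\le C\big(|v(0)|_{\mathcal Z(u)}^{2\alpha}e^{-\alpha Dt}+\sigma_t^{2\alpha}\big),$$
*where $D>0$ depends only on $\mathsf L,\gamma$, and $C$ is independent of $u$, $v(0)$, $\Sigma$ and $t$.*

*Proof.* Write $\gamma=\beta+1/\beta$ with $0<\beta\le1$. By (4.2), $\beta\le\ell^3/(9\|\mathsf L\|^2)$. Fix $(\boldsymbol x^*,\boldsymbol z^*)\in\mathcal Z(u)$ and put
$$e=\boldsymbol x-\boldsymbol x^*,\qquad\zeta=\mathbf\Pi(\boldsymbol z-\boldsymbol z^*+\beta e),\qquad\Delta=\nabla\tilde f(\boldsymbol x)-\nabla\tilde f(\boldsymbol x^*).$$
Without noise, $\dot e=-\Delta-\beta^{-1}\mathbf Le-\mathbf L\zeta$ and $\dot\zeta=-\beta\mathbf L\zeta-\beta\mathbf\Pi\Delta$.

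Let $c=\|\mathsf L\|^2/\ell^2$ and $V=\frac12\|e\|^2+\frac c2\|\zeta\|^2$. This quadratic form is comparable to $|v|^2_{\mathcal Z(u)}$. Young's inequality gives
$$\begin{aligned}\dot V&\le-\tfrac12\|e\|^2-\tfrac\ell\beta\|\mathbf\Pi e\|^2+\|\mathsf L\|\|\mathbf\Pi e\|\|\zeta\|-c\beta\ell\|\zeta\|^2+\tfrac32c\beta\|\zeta\|\|e\|\\&\le-\Big(\tfrac12-\tfrac{9c\beta}{4\ell}\Big)\|e\|^2-\tfrac12c\beta\ell\|\zeta\|^2\le-2DV,\end{aligned}$$
with $2D=\min\{\frac12,\beta\ell\}$.

Take an integer $p\ge\max\{2,\alpha\}$. Since $\|\nabla V\|^2\le CV$ and $G$ is bounded, the generator of (4.1) satisfies, almost everywhere on $[0,t]$,
$$\mathcal LV^p\le-2pDV^p+C\sigma_t^2V^{p-1}\le-pDV^p+C\sigma_t^{2p}.$$
The coefficients of (4.1) are globally Lipschitz, so all moments are finite. Itô's formula yields $\mathbb EV(t)^p\le V(0)^pe^{-pDt}+C\sigma_t^{2p}$. Raise this to the power $\alpha/p$ and use Jensen's inequality. ∎

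### 5.2. From cut rank to additive equations

Let $p_i=\nabla_{q_i}\Psi$ and $\pi_i=(q_i,p_i)$, so that $d\pi_i(v)=(v_i,(Hv)_i)$. Define the closed two-forms $\omega_i=dp_i\wedge dq_i$, summed over components, and $\omega_S=\sum_{i\in S}\omega_i$. By symmetry of $H$,
$$\omega_S(v,w)=w_S^\top H_{SS^c}v_{S^c}-v_S^\top H_{SS^c}w_{S^c}=-\omega_{S^c}(v,w).$$
Put $\mathcal N_A=\bigcap_{i\in A}\ker d\pi_i$. The kernel of $\omega_S$ is $K_S=\mathcal N_S\oplus\mathcal N_{S^c}$, which has codimension $2r_S$. For a suitable cut, the agents are nearly independent along $K_S$.

**Lemma 5.2** (A good cut). *At every $q$ there is a set $S$ such that*
$$e_S:=\sum_i\dim d\pi_i(K_S)-\dim K_S\le4\rho.$$

*Proof.* Let $\bar n=\dim q$ and $\bar n_S=\dim q_S$. The quantity
$$a(i|A):=\dim d\pi_i(\mathcal N_A)=\dim\mathcal N_A-\dim\mathcal N_{A\cup\{i\}}$$
is nonincreasing in $A$. Telescoping gives
$$\sum_{i\in S}a(i|S\setminus\{i\})\le\sum_{i\in S}a(i|S\cap\{1,\dots,i-1\})=\bar n-\dim\mathcal N_S=\bar n_S+r_S.$$
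For $i\in S$ we have $\dim d\pi_i(K_S)=a(i|S^c)$.

Choose $S$ uniformly among all subsets. Given $i\in S$, the sets $S^c$ and $S\setminus\{i\}$ have the same distribution. Hence $\mathbb E\sum_{i\in S}\dim d\pi_i(K_S)\le\bar n/2+\rho$, and the same holds for the sum over $S^c$. Since $\dim K_S\ge\bar n-2\rho$, we get $\mathbb Ee_S\le4\rho$. ∎

**Proposition 5.3** (Additive structure). *There is a set $\mathcal R$ as in Theorem 4.1 with the following property. Near each point of $\mathcal R$ there are $k\le14\rho$ and smooth maps $\eta(u)\in\mathbb R^k$, $\psi_i(u_i,\eta)\in\mathbb R^k$ and $Y_i(u_i,\eta)$ such that, at $\eta=\eta(u)$,*
$$\sum_i\psi_i(u_i,\eta)=0,\qquad\det\sum_i\partial_\eta\psi_i(u_i,\eta)\ne0,\qquad\Phi_i(u)=Y_i(u_i,\eta).\tag{5.1}$$

*Proof.* *Step 1: a subspace of small codimension.* At a point $q$, take $S$ from Lemma 5.2 and write $K=K_S$. Choose a subvector $p_i'$ of $p_i$, with $t_i=\dim d\pi_i(K)-\dim dq_i(K)$ entries, such that $dq_i$ and $dp_i'$ determine $dp_i$ on $K$. Since $\sum_i\dim dq_i(K)\ge\dim K$, we have $\sum_it_i\le e_S$.

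Let $K_i\subseteq K$ be the kernel of $\omega_i|_K$. Each $\omega_i|_K$ descends to a form of the same rank on $d\pi_i(K)$. The direct sum of these forms vanishes on the image of $K$ in $\bigoplus_id\pi_i(K)$, because $\sum_i\omega_i=0$. That image has codimension $e_S$, so $\sum_i\operatorname{rank}(\omega_i|_K)\le2e_S$. Therefore
$$K^*=\bigcap_i\big(K_i\cap\ker dp_i'\big)$$
has codimension $k\le2\rho+3e_S\le14\rho$. By construction,
$$\omega_i|_{K^*}=0,\qquad K^*\cap\ker dq_i\subseteq\ker dp_i.\tag{5.2}$$

*Step 2: regular points.* For all of the finitely many choices of $S$ and the $p_i'$, consider the dimensions of $K$, $K_i$ and $K^*$, and of their images under $dq_i$, $d\pi_i$ and $(dq_i,dp_i')$. Each such space is a linear image of a kernel, with both matrices affine in $H$. For example, if $K=\ker P$ and $\omega_i$ has matrix $\Omega_i$, then
$$K_i=\{v:Pv=0,\ \Omega_iv=P^\top w\text{ for some }w\}.$$
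Each dimension is thus a difference of ranks of matrices affine in $H$.

These ranks are locally constant on an open dense set of points $q$, which has full measure in the analytic case. Let $\mathcal R$ be its projection to the $u$ variables. From now on we work near one such point $q^0=(u^0,\lambda^0)$. The choices of Step 1 remain valid nearby.

*Step 3: the shared variable.* The distribution $K$ is the kernel of a closed form of constant rank, so it is involutive. So is $K_i$: for vector fields $X,X'$ in $K_i$ and $X''$ in $K$, the identity $d\omega_i(X,X',X'')=0$ reduces to $\omega_i([X,X'],X'')=0$.

Choose submersions $\theta,\theta_i$ with $\ker d\theta=K$ and $\ker d\theta_i=K_i$, and put $c_i=(\theta_i,p_i')$. Since $K\cap\ker d\pi_i\subseteq\ker dc_i$, factorization gives $c_i=C_i(q_i,p_i,\theta)$.

The map $(\theta,c_1,\dots,c_N)$ has constant rank $k$, and its differential has kernel $K^*$. Let $\eta$ consist of $k$ independent components of this map. Then $\eta$ is a submersion with $\ker d\eta=K^*$, and factorization gives $\theta=\Theta(\eta)$ and $c_i=\Gamma_i(\eta)$.

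*Step 4: private potentials.* We claim that there are smooth functions $g_i$ with
$$p_i(q)=\nabla_{q_i}g_i(q_i,\eta(q)).\tag{5.3}$$
By (5.2) and factorization, $p_i=P_i(q_i,\eta)$. The image of $(q_i,\eta)$ is a submanifold on which $\eta$ is a submersion. Hence there are coordinates $(a,b)$ for $q_i$, depending smoothly on $\eta$ and centered at the base point, in which this image is $\{b=0\}$.

For fixed $\eta$, write $P_i^\top dq_i=A(a,\eta)^\top da+B(a,\eta)^\top db$ along $b=0$. The pullback of $A^\top da$ to the fiber of $\eta$ is $p_i^\top dq_i$, which is closed by (5.2). This pullback is taken by a submersion, so $A^\top da$ is closed. The function
$$g_i=\int_0^1A(ta,\eta)^\top a\,dt+B(a,\eta)^\top b$$
then satisfies (5.3).

*Step 5: the equations.* Put $\varsigma_i(q)=\nabla_\eta g_i(q_i,\eta(q))$. The differential of $g_i(q_i,\eta(q))$ is $p_i^\top dq_i+\varsigma_i^\top d\eta$. Differentiating again gives $\omega_i=-d\varsigma_i\wedge d\eta$.

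Let $T\in\{S,S^c\}$. Sum this identity over $i\in T$ and contract with $v\in K^*\subseteq\ker\omega_T$. Since the components of $d\eta$ are independent, $\sum_{i\in T}d\varsigma_i(v)=0$. Thus $\sum_{i\in T}\varsigma_i=s_T(\eta)$ for a smooth map $s_T$. Consequently $\eta(q)$ solves
$$\sum_{i\in T}\nabla_\eta g_i(q_i,\eta)-s_T(\eta)=0,\qquad T\in\{S,S^c\},\tag{5.4}$$
$$C_i\big(q_i,\nabla_{q_i}g_i(q_i,\eta),\Theta(\eta)\big)-\Gamma_i(\eta)=0,\qquad i=1,\dots,N.\tag{5.5}$$
Stack the left sides into $E(q,\eta)$. Assigning the terms that depend only on $\eta$ to agent 1, we have $E=\sum_iE_i(q_i,\eta)$.

*Step 6: nondegeneracy.* We show that $\ker\partial_qE\subseteq K^*$. Let $Q$ be the block diagonal matrix with blocks $\nabla^2_{q_i}g_i$, and let $W$ stack the matrices $\partial_\eta\nabla_{q_i}g_i$. Differentiating (5.3) and using the symmetry of $H$ and $Q$,
$$H=Q+W\,d\eta=Q+(d\eta)^\top W^\top.$$

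Suppose $\partial_qE\,v=0$. Let $v'$ agree with $v$ on $T$ and vanish elsewhere. By (5.4), $W^\top v'=0$, so $Hv'=Qv'$ is supported on $T$. Applying this to $T=S$ and $T=S^c$ gives $v\in K$ and $Hv=Qv$. In particular, $d\theta(v)=0$. Then (5.5) gives
$$dc_i(v)=\partial_{q_i}C_i\,v_i+\partial_{p_i}C_i\,(Qv)_i=0$$
for every $i$. Hence $v\in K^*$.

Now suppose $\partial_\eta E\,w=0$, and choose $v$ with $d\eta(v)=w$. Differentiating $E(q,\eta(q))=0$ gives $\partial_qE\,v=0$. So $v\in K^*$ and $w=0$. Therefore some $k$ rows of $E$ have an invertible Jacobian in $\eta$.

Freeze $\lambda=\lambda^0$, let $\psi_i$ consist of these rows of $E_i$, and set $Y_i=\nabla_{\lambda_i}g_i$. Since $\Phi_i=\nabla_{\lambda_i}\Psi$, (5.3) completes the proof of (5.1). ∎

### 5.3. Summation schemes

We next solve additive equations by an idealized discrete procedure. The network never executes this procedure. It serves only to define the objectives.

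A *scheme of width $k$* proceeds in rounds $j=1,2,\dots$. In round $j$, each agent chooses a vector in $\{0,\dots,2^j-1\}^k$ and a symbol in $\{0,\dots,j\}$, as functions of its data and of the earlier announcements. The *announcement* is the sum of the vectors together with the list of symbols. Choices left unspecified are zero. A quantity is *public* if the announcements determine it.

The scheme has *speed $\tau$ on $\mathcal C$* if, for some $C$,
$$\|\Phi_i(u')-\Phi_i(u)\|\le2^{-\tau j^2/2+C(j+1)}\tag{5.6}$$
whenever $u\in\mathcal C$, $u'\in\mathcal U$, $u_i'=u_i$, and $u,u'$ produce the same first $j\ge0$ announcements.

**Lemma 5.4** (Quantized Newton iteration). *Fix $\Lambda\ge1$ and maps $\psi_i$ with values in $\mathbb R^k$. Consider data for which $\sum_i\psi_i(u_i,\cdot)$ has a zero $\eta(u)\in\mathbb R^k$ such that, on the ball of radius $1/\Lambda$ about it,*

- *the Jacobians $\partial_\eta\psi_i$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz;*
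- *their sum has an inverse bounded by $\Lambda$.*

*There is $j_0=j_0(\Lambda,N,k)$ with the following property. Suppose a point within $1/j_0$ of $\eta(u)$ is public after round $j_1\ge j_0$. Then the scheme can be continued with width $k$ so that a point within $2^{-j^2/2+Cj}$ of $\eta(u)$ is public after each round $j\ge j_1$. Here $C$ depends only on $\Lambda,N,k,j_1$.*

*Proof.* Fix a large integer $l_0$, depending only on $\Lambda,N,k$, and take $j_0\ge2^{l_0}$. Label the rounds after $j_1$ by $l=l_0,l_0+1,\dots$, so that $l$ never exceeds the round number. We maintain a public point $\eta_l$ with error at most $e_l\le2^{-l}$, starting from $e_{l_0}=2^{-l_0}$.

Agent $i$ rounds the entries of $\partial_\eta\psi_i(u_i,\eta_l)$ to multiples of $2^{-l}$. At $l=l_0$ there are boundedly many possible results. Later, the result differs from the previous one by $O(2^{-l})$, so again there are boundedly many. For $j_0$ large, one symbol makes it public. Let $J$ be the sum of the rounded matrices. For $l_0$ large, $\|J^{-1}\|\le2\Lambda$.

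Agent $i$ also rounds $\psi_i(u_i,\eta_l)/\Delta_l$ to an integer vector, where $\Delta_l=8N\Lambda2^{-l}e_l$, and contributes its residue modulo $2^l$. Since $\|\sum_i\psi_i(u_i,\eta_l)\|\le N\Lambda e_l$, each entry of the sum $s$ of these integer vectors has modulus at most $2^l/8+N<2^{l-1}$. The announcement therefore determines $s$.

Put $\eta_{l+1}=\eta_l-\Delta_lJ^{-1}s$. By Taylor's formula,
$$\|\eta_{l+1}-\eta(u)\|\le2\Lambda\big(Nk2^{-l}e_l+N\Lambda e_l^2+N\sqrt k\,\Delta_l\big)\le C_02^{-l}e_l=:e_{l+1},$$
where $C_0$ does not depend on $l_0$. If $2^{l_0}\ge2C_0$, then $e_{l+1}\le2^{-l-1}$. The recursion gives $e_l=2^{-l^2/2+O(l)}$. ∎

### 5.4. Storing a scheme in a convex problem

The announcements will be the digits of the minimizer. Near a point whose leading digits record the first $j$ rounds, each agent's gradient contains its contribution to round $j+1$.

**Proposition 5.5** (Convex encoding). *Given a task, a scheme of width $k\ge1$ and an integer $d\ge1$, there is a convex design in dimension $d$ with the following property. If the scheme has speed $\tau$ on $\mathcal C$ and $0<\alpha<\tau d/k$, then*
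$$\|h_i(u_i,x)-\Phi_i(u)\|\le C\|x-x^*(u)\|^\alpha\qquad\text{for all }u\in\mathcal C,\ x\in\mathbb R^d.\tag{5.7}$$

*Proof.* *Packing.* Cut each of an agent's $k$ integers in round $j$ into $d$ blocks of $\lceil j/d\rceil$ bits. Form $d$ new integers, the $l$th by concatenating the $l$th blocks, each preceded by $\lceil\log_2N\rceil$ zeros. Append to the first integer $N$ fields for symbols, of which agent $i$ fills only the $i$th.

When the agents' vectors are added, no carry crosses a field, so the sum determines the announcement. We may thus assume that agent $i$ contributes
$$a_i(u_i;s_1,\dots,s_{j-1})\in\{0,\dots,M_j-1\}^d,\qquad\log_2M_j=kj/d+O(\log(j+1)),$$
and that $s_j$ is the sum of these vectors.

*Nested cubes.* Fix an integer $K\ge8$, and put $\varepsilon_0=1$ and $\varepsilon_j=\varepsilon_{j-1}/(KjNM_j)$. A *word* of length $j\ge0$ is a sequence $s=(s_1,\dots,s_j)$ with $s_l\in\{0,\dots,NM_l-1\}^d$. Define
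$$c(s)=\sum_{l\le j}\varepsilon_ls_l,\qquad P(s)=\{x:\|x-c(s)\|_\infty<\varepsilon_j/2\}.$$
Distinct words of length $j$ have distinct centers in $\varepsilon_j\mathbb Z^d$, so their cubes are disjoint. The cube of each one-letter extension of $s$ lies within sup-distance $NM_{j+1}\varepsilon_{j+1}\le\varepsilon_j/8$ of $c(s)$.

*Objectives.* Let $\chi$ be smooth, equal to one on $\|x\|_\infty\le\frac14$, and supported in $\|x\|_\infty<\frac12$. For a word $s$ of length $j$, set
$$b_{i,s}(x)=N\varepsilon_{j+1}\,a_i(u_i;s)^\top(x-c(s))\,\chi\Big(\frac{x-c(s)}{\varepsilon_j}\Big),$$
and define
$$f_i(u_i,x)=\tfrac12\|x\|^2-\sum_sb_{i,s}(x).$$
The value and gradient of $b_{i,s}$ are $O(\varepsilon_j)$. For a constant $C_d$ depending only on $d$ and $\chi$,
$$\|\nabla^2b_{i,s}\|\le C_d\frac{NM_{j+1}\varepsilon_{j+1}}{\varepsilon_j}=\frac{C_d}{K(j+1)}.$$
This Hessian vanishes outside the shell $\varepsilon_j/4\le\|x-c(s)\|_\infty<\varepsilon_j/2$. By the nesting, the shells of all words, of all lengths, are pairwise disjoint. The series therefore converges uniformly together with its first two derivatives. Taking $K\ge2C_d$ gives $f_i(u_i,\cdot)\in C^2$ and $\frac12\mathrm I\preceq\nabla^2f_i\preceq\frac32\mathrm I$.

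*The minimizer.* Let $s_1,s_2,\dots$ be the sums produced by $u$, and put $x=\sum_j\varepsilon_js_j$. For each $j$, this point is within sup-distance $\varepsilon_j/8$ of $c(s_1,\dots,s_j)$, and it lies in no other cube of that level. Hence
$$\nabla f_i(u_i,x)=x-N\sum_{j\ge0}\varepsilon_{j+1}a_i(u_i;s_1,\dots,s_j).$$
These gradients sum to zero, so $x=x^*(u)$.

If the sums for $u$ and $u'$ first differ in round $j+1$, then
$$\|x^*(u)-x^*(u')\|\ge\varepsilon_{j+1}/2=2^{-kj^2/(2d)-O((j+1)\log(j+2))}.$$
Comparing this with (5.6), and using $\alpha k/d<\tau$, we obtain
$$\|\Phi_i(u')-\Phi_i(u)\|\le C\|x^*(u')-x^*(u)\|^\alpha\qquad\text{for }u\in\mathcal C,\ u_i'=u_i.\tag{5.8}$$
If the sums never differ, both sides vanish.

*Read-outs.* Let $\mathcal K_i(u_i)$ be the closure of the bounded set $\{(x^*(u'),\Phi_i(u')):u_i'=u_i\}$. Among its points $(x',y')$ that minimize $\|x-x'\|$, take the lexicographically least, and put $h_i(u_i,x)=y'$. This is a Borel function of $x$. Minimality gives $\|x'-x^*(u)\|\le2\|x-x^*(u)\|$. Since (5.8) extends to the closure, (5.7) follows. ∎

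### 5.5. Proof of Theorems 4.1 and 4.2

Suppose a scheme of width $k$ has speed $\tau$ on $\mathcal C$, and take the design of Proposition 5.5. For $\alpha<\tau d/k$, (5.7) gives $\|y-\Phi(u)\|\le C|v|^\alpha_{\mathcal Z(u)}$. Proposition 5.1 then gives (4.3), and Lemma 3.2 gives order $\alpha$. It remains to construct the schemes.

*Proof of Theorem 4.2.* Take $k=\nu$ and $\psi_i=\nabla\varphi_i$. Lemma 5.4 applies with $\Lambda=\max\{1,R,1/\mu\}$. All minimizers lie in the ball of radius $NR/\mu$. On that ball the admissible gradients are uniformly bounded and uniformly Lipschitz. They therefore have a finite net of mesh $\mu/(2Nj_0)$ in the uniform norm.

In a fixed round $j_1\ge j_0$ that exceeds the size of the net, each agent announces a nearest net element as its symbol. By strong convexity, any two data with the same symbols have minimizers within $1/j_0$ of each other. Lemma 5.4 now gives speed one on the whole data set. ∎

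*Proof of Theorem 4.1.* We use width $14\rho+1\le15\rho$. In the last coordinate of round $j$, the agents write the next $\lfloor j/n\rfloor$ binary digits of each of the $n$ data coordinates, in disjoint positions. After round $j$, the data lie in a public closed cube $Q_j$ of side $2^{-j^2/(2n)+O(j)}$. Since $\Phi$ is Lipschitz, the scheme has speed $1/n$ on $\mathcal U$. This proves (ii).

Cover $\mathcal R$ by a sequence of open boxes. Take each box small enough that (5.1) holds on it, the maps $\eta$ and $Y_i$ are Lipschitz, and Lemma 5.4 applies with some $\Lambda$. Call a box *ready* after round $j$ if it contains $Q_j$, if $j\ge j_0$, and if its map $\eta$ varies by at most $1/j_0$ on $Q_j$. Here $j_0$ is the constant of Lemma 5.4 for that box. Readiness is public.

As soon as some box is ready, select the first such box. Run Lemma 5.4 in the other $14\rho$ coordinates, starting from the value of $\eta$ at the center of $Q_j$.

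Let $\mathcal C\subset\mathcal R$ be compact. By a finite subcover and the Lebesgue number lemma, the selection occurs by a round that is bounded on $\mathcal C$. Only finitely many histories are possible up to that round, so only finitely many boxes are selected.

Suppose $u\in\mathcal C$ and $u'$ share $j$ announcements, with $j$ beyond that round. Then both lie in the selected box, and $\|\eta(u)-\eta(u')\|\le2^{-j^2/2+Cj}$. If also $u_i'=u_i$, the last identity in (5.1) gives (5.6) with $\tau=1$. Boundedness of $\Phi$ covers the smaller values of $j$. This proves (i). ∎

### 5.6. Proof of Theorem 4.3

Let $r=r_S(u^0,\lambda)\ge1$. Choose $r$ coordinates $a$ of $q_S$ and $r$ coordinates $b$ of $q_{S^c}$ such that $\partial_a\partial_b\Psi$ is invertible, and freeze the others. Let $(a,b)$ range over a small closed cube near which this matrix stays invertible and the protocol has order $\alpha$.

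For each $(a,b)$, choose an undisturbed steady state, and let $w(a,b)\in\mathbb R^{m_S}$ list its signals across the cut. For some $R_0$, the set $Z=\{(a,b):\|w(a,b)\|\le R_0\}$ has positive outer measure. Given a small $\epsilon>0$, split $Z$ into $O(\epsilon^{-m_S})$ classes, on each of which $w$ varies by at most $\epsilon$.

Fix a nonempty class, with projections $A$ and $B$. For each $a\in A$, select a point of the class with first coordinate $a$. Record the states and received signals of the agents in $S$ at that point. Do the same for each $b\in B$ and the agents in $S^c$.

For $(a,b)\in A\times B$, combine the two records. Every agent sees the same data, state and received signals as in its record, so it remains at rest. The combination is therefore a steady state for the data of $(a,b)$. Its link errors lie on the cut and have norm at most $\epsilon$.

Let $F(a)=\sum_{i\in S}\lambda_i^\top y_i$ and $G(b)=\sum_{i\in S^c}\lambda_i^\top y_i$ be computed from the records. Definition 3.1 gives $|\Psi(a,b)-F(a)-G(b)|\le C_1\epsilon^\alpha$ on $A\times B$. Fix $(a',b')\in A\times B$. Then
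$$|\Psi(a,b)-\Psi(a,b')-\Psi(a',b)+\Psi(a',b')|\le4C_1\epsilon^\alpha.$$
By continuity, this also holds on the product of the closures $\bar A\times\bar B$.

Apply Theorem 2.1 with $\tau=(4C_1\epsilon^\alpha)^{-1}$, a cutoff equal to one on the cube, and the functions
$$\mathbf 1_{\bar A}(a)\,e^{-\mathrm i\tau\Psi(a,b')},\qquad\mathbf 1_{\bar B}(b)\,e^{-\mathrm i\tau(\Psi(a',b)-\Psi(a',b'))}.$$
The total phase lies in $[-1,1]$. Writing $|\cdot|$ for Lebesgue measure, we get
$$\cos(1)\,|\bar A||\bar B|\le C\tau^{-r/2}\big(|\bar A||\bar B|\big)^{1/2}.$$
Each class thus has outer measure $O(\epsilon^{\alpha r})$, and $Z$ has outer measure $O(\epsilon^{\alpha r-m_S})$. Letting $\epsilon\to0$ forces $\alpha r\le m_S$. ∎

## 6. Conclusions

For smooth tasks and generic data, the best order of the noise gain among steady-state protocols on weight-balanced digraphs is bandwidth divided by cut rank, up to an absolute constant. Strongly convex optimization by proportional-integral feedback attains it, with exponential convergence from every initial state.

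Three questions remain open. We do not know whether order proportional to $m/\rho$ can be attained on the exceptional set of data. The sharp constant is unknown, even for averaging on a directed ring. Finally, we do not know how small the multiplicative constant in (4.3) can be made.

## Appendix

Theorem 4.1 fails if the design must be jointly smooth in the data and the state. Consider the task with scalar data in which every agent must output
$$\theta=\sum_lu_l,\qquad\phi=\sum_le^{\theta u_l}.$$
Write $\sum_i\lambda_i=(a,b)$ and $\kappa=\sum_lu_le^{\theta u_l}$. Then $\nabla_{q_i}\Psi=(a+b\kappa+b\theta e^{\theta u_i},\theta,\phi)$. It depends on the other agents only through $\theta$, $\phi$, $b$ and $a+b\kappa$. Hence $\rho\le4$ for every $N$.

**Proposition A.1.** *Suppose that, on a nonempty open set of data, $(\theta,\phi)=h_1(u_1,x^*(u))$ for a convex design in dimension $d$ whose maps $f_i$ and $h_1$ are jointly smooth. Then $d\ge\sqrt N-1$.*

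*Proof.* Suppose $N>(d+1)^2$. Shrink the open set so that the $u_i$ are positive and distinct, and every subfamily of the vectors $\partial x^*/\partial u_i$ has constant rank.

Start with $J=\{2,\dots,N\}$. While the rank $j$ of the family indexed by $J$ can be lowered by deleting at most $2j$ indices, delete them. At most $d(d+1)$ indices are deleted, so $|J|\ge d+1$. Freeze the data outside $J$. The final rank $j$ is positive, because $\theta$ is a nonconstant function of $x^*$.

Restrict $x$ to the $j$-dimensional image of $x^*$. In local coordinates on this image, $x^*$ is still a critical point of the sum, with a positive definite Hessian $A$. By the choice of $J$, the map $(u_B,x^*)$ is a submersion whenever $B\subseteq J$ and $|B|\le2j$.

Put $g_i=\partial f_i/\partial u_i$, so that $\partial x^*/\partial u_i=-A^{-1}\nabla_xg_i$. Regard $\theta$ and $\phi$ as functions of $x$. The chain rule gives, for $i\in J$,
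$$X^\top\nabla_xg_i=1,\qquad X_0^\top\nabla_xg_i=e^{\theta u_i},\tag{A.1}$$
where $X=-A^{-1}\nabla\theta$ and $X_0=(-A^{-1}\nabla\phi-\kappa X)/\theta$.

There are disjoint sets $B,B'\subset J$ of size $j$, on each of which the $\nabla_xg_i$ form a basis. By (A.1), $X$ and $X_0$ are functions of $(u_B,x)$ and also of $(u_{B'},x)$. Since $(u_B,u_{B'},x)$ ranges over an open set, they depend locally on $x$ alone. They are therefore vector fields in $x$, and (A.1) holds identically in $(u_i,x)$.

Positive definiteness gives $X\theta=-\nabla\theta^\top A^{-1}\nabla\theta\ne0$. Define $X_{l+1}=[X,X_l]/(X\theta)$. Induction using (A.1) gives $X_lg_i=u_i^le^{\theta u_i}$. Thus the $j+1$ vectors $(u_i^le^{\theta u_i})_{i\in J}$, for $0\le l\le j$, lie in the range of a matrix with $j$ columns. They are independent by the Vandermonde determinant, a contradiction. ∎
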